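# Sharp logarithmic exponents for the strong approximation of the uniform empirical process in dimension $d\ge3$ via Stein's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a bounded Stein kernel for an anisotropic Ornstein–Uhlenbeck operator yields a Gaussian coupling of a bounded random vector which is controlled in every direction. We apply this to the empirical process of $n$ independent uniform points in $[0,1]^d$, for fixed $d\ge3$. This process can be coupled with a Brownian bridge so that, with high probability, the uniform error is $O(n^{-1/2}(\log n)^{d-1}\log\log n)$. No coupling has a uniform error of smaller order than $n^{-1/2}(\log n)^{d-1}$. For the $L^2$ norm, the optimal error has exact order $n^{-1/2}(\log n)^{d-3/2}$.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent uniform points in $[0,1]^d$ with empirical distribution function $F_n$. Let $B$ be the continuous Brownian bridge on $[0,1]^d$, with covariance $\prod_j\min(z_j,z'_j)-\prod_jz_jz_j'$. The strong approximation problem asks how small

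$$D_n(z)=n\big(F_n(z)-z_1\cdots z_d\big)-\sqrt n\,B(z)$$

can be made by coupling the sample with $B$.

For $d=1$, Komlós, Major and Tusnády [13] found the optimal order $\|D_n\|_{L^\infty}\asymp\log n$. For $d=2$, Tusnády [22] obtained $(\log n)^2$. Castelle [5] lowered this to $(\log n)^{3/2}$ and suggested the exponent $(d+1)/2$ in general. For $d\ge3$, the published upper bounds we know of are powers of $n$. For instance, Rio [17], improving on Massart [16], obtained $n^{1/2-1/(2d)}\sqrt{\log n}$; see [6] for a recent account. Beck [2] proved the lower bound $(\log n)^{(d-1)/2}$.

In this work we determine the power of the logarithm for every $d\ge3$. Theorems 4 and 6 show that, for large $n$,

$$c(\log n)^{d-1}\le\inf\mathbb E\|D_n\|_{L^\infty}\le C(\log n)^{d-1}\log\log n,$$

$$c(\log n)^{2d-3}\le\inf\mathbb E\|D_n\|_{L^2}^2\le C(\log n)^{2d-3}.$$

The infima are over all couplings, and the constants depend only on $d$. We do not know whether the factor $\log\log n$ can be removed.

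Our starting point is the method of Ledoux, Nourdin and Peccati [14] and Bonis [3]. One runs a diffusion whose invariant measure is the target, and estimates the speed of the resulting flow from a Stein identity. Two choices are left open in this method. Many diffusions share the same Gaussian invariant measure, and the Stein identity determines only the symmetric part of the kernel. Theorem 1 gives a coupling inequality which takes advantage of both choices. We apply it to the Fourier coefficients of the sample, with a separate relaxation rate for each frequency.

## 2 Notations

We write $\|\cdot\|$ for Euclidean norms and $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt product. For a random vector $V$, let $\|V\|_p=\mathbb E[\|V\|^p]^{1/p}$. Norms of functions are denoted by $\|\cdot\|_{L^r}$.

We identify $[0,1)^d$ with the torus $\mathbb T^d$. For $x\in\mathbb T$, $|x|$ is the distance from $x$ to $0$. For $k\in\mathbb Z^d$, let

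$$e_k(x)=e^{2\pi ik\cdot x},\qquad |k|=\max_j|k_j|,\qquad [k_j]=\max(1,|k_j|),\qquad \omega_k=\prod_j[k_j].$$

A *dyadic* number is an element of $\{1,2,4,\dots\}$, and $x\sim a$ means $a\le x<2a$. We put $\psi(v)=\min(1,v^{-2})$.

From Section 4 on, $d\ge3$ and $\kappa\ge1$ are fixed, $J=\log n$, and $n$ is large in terms of $d$. There, $p$ is an even integer with $2\le p\le\kappa J+2$, and

$$\ell_2=1,\qquad \ell_p=\log J\quad\text{for }p>2.$$

Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $\kappa$.

## 3 The approach

Let $\Lambda$ be a symmetric positive definite matrix. The standard Gaussian measure is invariant under

$$\mathcal L\phi(y)=\langle\Lambda,\nabla^2\phi(y)\rangle-\Lambda y\cdot\nabla\phi(y).$$

Suppose that $Y$ is a bounded random vector and $H$ a bounded random matrix such that, for all smooth $\phi$,

$$\mathbb E[\mathcal L\phi(Y)]=\mathbb E\langle H,\nabla^2\phi(Y)\rangle.\tag{1}$$

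Thus $\Lambda-\mathbb E[H\mid Y]$ is a Stein kernel in the sense of [3, 14]. We do not require $H$ to be symmetric.

### 3.1 Reversing the flow

Let $Z$ be a standard Gaussian vector independent of $(Y,H)$, and let $p_t$ be the density of

$$Y_t=e^{-t\Lambda}Y+(I-e^{-2t\Lambda})^{1/2}Z.$$

Define

$$h_t(y)=e^{-t\Lambda}\,\mathbb E[H\mid Y_t=y]\,e^{-t\Lambda},\qquad v_t^a=p_t^{-1}\sum_b\partial_b(p_th_t^{ab}).$$

Let $\phi\in C_c^\infty$. Applying (1) to the image of $\phi$ under the semigroup generated by $\mathcal L$, we get

$$\frac d{dt}\mathbb E[\phi(Y_t)]=\mathbb E[\mathcal L\phi(Y_t)]=\mathbb E\langle h_t,\nabla^2\phi\rangle(Y_t)=-\mathbb E[(v_t\cdot\nabla\phi)(Y_t)].\tag{2}$$

Fix $0<\epsilon<T$. The conditional law of $(Y,H)$ given $Y_t=y$ is an exponential tilt of a compactly supported law. Hence, for $t\in[\epsilon,T]$, $h_t$ is smooth and bounded with bounded space derivatives, while $\nabla\log p_t$ and $v_t$ are smooth with linear growth.

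Put $s=T-t\in[0,T-\epsilon]$ and $q_s=p_t$. By (2), $q_s$ solves the Fokker–Planck equation of

$$L_s=\langle\Lambda,\nabla^2\rangle+b_s\cdot\nabla,\qquad b_s(y)=-\Lambda y+2v_t(y).$$

The superposition principle [21] states that a weakly continuous probability solution of a Fokker–Planck equation with integrable coefficients is the family of marginals of a solution of the martingale problem. So there is a process $U$ with marginals $q_s$ such that

$$dU_s=b_s(U_s)\,ds+\sqrt{2\Lambda}\,dW_s.$$

It is Markov, since $b$ is locally Lipschitz with linear growth.

Let $V$ solve $dV_s=-\Lambda V_s\,ds+\sqrt{2\Lambda}\,dW_s$ with $V_0=U_0$. Then $U_{T-\epsilon}$ has density $p_\epsilon$ and $V_{T-\epsilon}$ has density $p_{2T-\epsilon}$. For any vector $\theta$,

$$e^{-\epsilon\Lambda}\theta\cdot(U_{T-\epsilon}-V_{T-\epsilon})=2\int_0^{T-\epsilon}e^{-t\Lambda}\theta\cdot v_t(U_s)\,ds.\tag{3}$$

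### 3.2 Cancellation along the flow

We estimate (3) with the forward–backward martingale decomposition of Lyons and Zheng [15]. The time reversal of $U$ is a diffusion with generator

$$L'_s=\langle\Lambda,\nabla^2\rangle+b'_s\cdot\nabla,\qquad b'_s=2\Lambda\nabla\log q_s-b_s.$$

This is the classical formula of [12]. To check it here, take $f,g\in C_c^\infty$ and set $u(s,y)=\mathbb E[g(U_{s_1})\mid U_s=y]$ for $s<s_1$. By interior parabolic regularity, $u$ is smooth and $\partial_su=-L_su$. Therefore

$$\frac d{ds}\int fuq_s=\int q_s\big(L_s(fu)-fL_su\big)=\int q_s\big(uL_sf+2\Lambda\nabla f\cdot\nabla u\big)=-\int q_s\,u\,L'_sf.$$

Integrating in $s$ and using the Markov property gives the martingale problem for the reversed process.

Let $\Psi_s=\Lambda^{-1}h_t^Te^{-t\Lambda}\theta$. The Stratonovich integral $\int\Psi_s(U_s)\circ dU_s$ is a limit of trapezoidal sums, so it changes sign under time reversal. Writing it in Itô form in both directions and adding, we find

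$$0=\int_0^{T-\epsilon}\big(\Psi_s\cdot(b_s+b'_s)+2\operatorname{div}(\Lambda\Psi_s)\big)(U_s)\,ds+\sqrt2\,(M+M').$$

Here $M$ and $M'$ are terminal values of continuous martingales, one for each direction of time. Both have quadratic variation $\int\|\Lambda^{1/2}\Psi_s(U_s)\|^2ds$.

The integrand above equals $2q_s^{-1}\operatorname{div}(q_s\Lambda\Psi_s)=2e^{-t\Lambda}\theta\cdot v_t$. Hence (3) equals $-\sqrt2(M+M')$. We apply the inequality $\|M\|_p\le2\sqrt p\,\|\langle M\rangle^{1/2}\|_p$ for continuous martingales [4], and then Minkowski's inequality.

Finally, let $\epsilon\to0$ and $T\to\infty$ along a sequence for which the laws of $(U_{T-\epsilon},V_{T-\epsilon})$ converge. These laws are tight and do not depend on $\theta$ or $p$. Fatou's lemma yields the following result.

**Theorem 1.** *Let $Y$ and $H$ be bounded and satisfy (1). There is a coupling of $Y$ with a standard Gaussian vector $G$ such that, for all $\theta$ and all $p\ge2$,*

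$$\|\theta\cdot(Y-G)\|_p\le6\sqrt p\left(\int_0^\infty\big\|\mathbb E[w(t)\mid Y_t]\big\|_p^2\,dt\right)^{1/2},\qquad w(t)=\Lambda^{-1/2}e^{-t\Lambda}H^Te^{-2t\Lambda}\theta.$$

Martingale couplings were used for Wasserstein central limit theorems by Eldan, Mikulincer and Zhai [8]. Fang, Su, Wang and Wang [9] and Ruan [18] combined them with Bonis's expansion, and Ruan controls all eigendirections with a single coupling. Stein's method was first applied to strong embeddings by Chatterjee [7].

## 4 Uniform measure on the torus

Let $N$ be a dyadic number with $N\asymp n/J^{d-2}$, and set

$$Q=\{k\ne0:\omega_k\le N\},\qquad Y^u=n^{-1/2}\sum_{i=1}^ne_u(X_i)\ \ (u\ne0),\qquad Y^0=0.$$

The variables $Y^u$, $u\neq 0$, are orthonormal. The vector $Y=(Y^k)_{k\in Q}$ belongs to the real Euclidean space $\{y\in\mathbb C^Q:y^{-k}=\overline{y^k}\}$. On this space we use the Wirtinger derivatives $\partial_k$. The Laplacian is $\sum_k\partial_k\partial_{-k}$, and a standard Gaussian vector satisfies $\mathbb E[Z^k\phi(Z)]=\mathbb E[\partial_{-k}\phi(Z)]$.

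For $u\ne0$ we have $e_u=u\cdot\nabla e_u/(2\pi i\,u\cdot u)$. Integrating by parts in each $X_i$ gives

$$\mathbb E[Y^u\phi(Y)]=1_{u\in Q}\,\mathbb E[\partial_{-u}\phi(Y)]-\frac1{\sqrt n}\sum_{j\in Q}\frac{u\cdot j}{u\cdot u}\,\mathbb E[Y^{u+j}\partial_j\phi(Y)].\tag{4}$$

We now choose the diffusion. For $k\ne0$, let

$$\xi_k=(\omega_k/|k|)^{1/4},\qquad r_k=|k|\,\xi_k,\qquad\text{so that}\quad\omega_k=r_k\xi_k^3,$$

and take $\Lambda=\operatorname{diag}(r_k^2)$. Note that $\xi_k^4$ is the product of the $d-1$ smallest of the $[k_j]$.

Let $\chi_{kl}$ equal $1$, $1/2$ or $0$ according as $\xi_k$ is greater than, equal to or less than $\xi_l$. Since $\chi_{kl}+\chi_{lk}=1$, Equation (4) shows that $\mathbb E[\mathcal L\phi(Y)]=\sum_{k,l}\mathbb E[H_{kl}\partial_k\partial_l\phi(Y)]$ with

$$H_{kl}=\frac{\chi_{kl}}{\sqrt n}\,(k\cdot l)\Big(\frac{r_k^2}{k\cdot k}+\frac{r_l^2}{l\cdot l}\Big)Y^{k+l}.$$

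As $H_{-k,-l}=\overline{H_{kl}}$, this is a real tensor, and (1) holds.

Let $g$ be a real trigonometric polynomial with spectrum in $Q\cup\{0\}$ and $|\hat g(k)|\le1/\omega_k$. Consider the linear form $y\mapsto\sqrt n\sum_{k\in Q}\hat g(k)y^k$. The corresponding vector $w(t)$ of Theorem 1 has coordinates

$$w_l=\sum_{k\in Q}c_{kl}Y^{k+l},\qquad |c_{kl}|\lesssim\frac{\mu_k\,\mu_l}{\xi_k^2\,\xi_l}\,1_{\xi_l\le\xi_k},\qquad\mu_k=e^{-tr_k^2}.\tag{5}$$

The $c_{kl}$ are deterministic, and we set $c_{kl}=0$ if $k+l=0$ or if an index is outside $Q$.

For most pairs $(k,l)$, the frequency $k+l$ relaxes much faster than $k$ and $l$, so conditioning on $Y_t$ almost erases $Y^{k+l}$. In Subsection 6.3 we quantify this by a second integration by parts, in the spirit of higher-order Stein kernels [10].

**Proposition 2.** *For every such $g$ and every $t>0$,*

$$\|\mathbb E[w(t)\mid Y_t]\|_p\lesssim\ell_p\,J^{d-2}\,t^{-1/2}.$$

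## 5 Applications

### 5.1 Strong approximation of the empirical process

Let $f_z$ be the indicator of $[0,z_1]\times\dots\times[0,z_d]$. The next lemma, proved in Subsection 6.2, deals with the frequencies outside $Q$.

**Lemma 3.** *For each $z$ there is a real trigonometric polynomial $g_z$, with spectrum in $Q\cup\{0\}$ and $|\hat g_z(k)|\le1/\omega_k$, such that $\varepsilon_z=f_z-g_z$ satisfies*

$$\sqrt n\,\|\varepsilon_z\|_{L^2}\lesssim J^{d-3/2},\qquad\Big\|\sum_{i=1}^n\Big(\varepsilon_z(X_i)-\int\varepsilon_z\Big)\Big\|_p\lesssim\sqrt p\,\ell_p\,J^{d-3/2}.$$

Take the coupling $(Y,G)$ of Theorem 1. Using regular conditional distributions, extend it to a coupling of the sample with a white noise $\mathcal W$ on $\mathbb T^d$ such that $\mathcal W(e_k)=G^k$ for $k\in Q$. Let $B$ be a continuous version of $z\mapsto\mathcal W(f_z-\int f_z)$.

Since $\#Q\lesssim nJ$, Equation (5) gives $\|w(t)\|^2\lesssim n^5e^{-2t}$. The times outside $[n^{-5},n]$ therefore contribute $O(1)$ to the integral in Theorem 1. By Proposition 2, the other times contribute $O(\ell_p^2J^{2d-3})$. Writing $f_z=g_z+\varepsilon_z$ and using Lemma 3, we obtain

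$$\sup_z\|D_n(z)\|_p\lesssim\sqrt p\,\ell_p\,J^{d-3/2}.\tag{6}$$

By monotonicity of $F_n$, $\|D_n\|_{L^\infty}$ exceeds the maximum of $|D_n|$ on the grid of mesh $n^{-2}$ by at most $C(1+\|B\|_{C^{1/3}})$. This Hölder norm has Gaussian tails. Choose an even $p\in[\kappa J,\kappa J+2]$. Since $(n^2+1)^{d/p}\lesssim1$, Equation (6) gives

$$\big\|\,\|D_n\|_{L^\infty}\big\|_p\lesssim J^{d-1}\log J.$$

Together with Markov's inequality, this proves our main result.

**Theorem 4.** *Let $d\ge3$ and $n\ge n_0(d)$. There is a coupling of $n$ independent uniform points in $[0,1]^d$ with a Brownian bridge such that*

$$\sup_z\mathbb E[D_n(z)^2]\le C_d(\log n)^{2d-3},\qquad\mathbb E\|D_n\|_{L^\infty}\le C_d(\log n)^{d-1}\log\log n,$$

*and, for every $\kappa\ge1$,*

$$\mathbb P\big(\|D_n\|_{L^\infty}>C_{d,\kappa}(\log n)^{d-1}\log\log n\big)\le n^{-\kappa}.$$

By the quantile transformation, the bounds for the uniform norm hold for every law on $\mathbb R^d$ with independent coordinates.

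### 5.2 Optimality

At polynomial resolution, the sample has only $e^{O(n\log n)}$ configurations. We compare this number with a small deviation estimate, proved in Subsection 6.4.

**Proposition 5.** *There is $c=c_d>0$ such that, for every integer $m\ge1$ and every bounded measurable $f$, each of the events*

$$\big\{\|B-f\|_{L^\infty}\le c\,2^{-m/2}m^{d/2}\big\},\qquad\big\{\|B-f\|_{L^2}\le c\,2^{-m/2}m^{(d-1)/2}\big\}$$

*has probability at most $\exp(-c\,2^mm^{d-1})$.*

Let $\tilde f(z)$ be the value of $n(F_n-z_1\cdots z_d)$ at the point obtained by rounding $z$ down to the grid of mesh $n^{-6}$. Almost surely, $\tilde f$ belongs to a fixed family of at most $n^{6dn}$ functions. For large $n$ and any coupling,

- $\|\tilde f-\sqrt nB\|_{L^2}\le\|D_n\|_{L^2}+1$, because rounding changes $F_n$ on a set of measure at most $dn^{-5}$;
- $\|\tilde f-\sqrt nB\|_{L^\infty}\le\|D_n\|_{L^\infty}+1$ unless $\|B\|_{C^{1/3}}\ge cn^{3/2}$, which has probability at most $Ce^{-cn^3}$.

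Take the smallest $m$ with $c_d2^mm^{d-1}\ge7dnJ$. Then $m\asymp J$ and $n2^{-m}\asymp J^{d-2}$. Proposition 5 and a union bound over the family give the following.

**Theorem 6.** *Let $d\ge3$ and $n\ge n_0(d)$. For every coupling of $n$ independent uniform points in $[0,1]^d$ with a Brownian bridge, with probability at least $1-e^{-n}$,*

$$\|D_n\|_{L^\infty}\ge c_d(\log n)^{d-1}\qquad\text{and}\qquad\|D_n\|_{L^2}\ge c_d(\log n)^{d-3/2}.$$

The exponent $(d+1)/2$ suggested in [5] is thus correct for $d=3$ and too small for $d\ge4$.

We claim no novelty for the method behind Theorem 6. Small deviation estimates are used to bound coupling errors from below in [24]. The proof of Proposition 5 couples conditioned Gaussian coefficients with a product vector and tests them against a function of that vector. This idea comes from Wengiel's treatment of the Brownian sheet [23, Section 8.3]. Our contribution is Theorem 4, which shows that these lower bounds have the right exponents.

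## 6 Proofs

### 6.1 Preliminary estimates

Let $S$ be a sum of independent centered vectors of norm at most $\beta$, and let $\sigma^2=\sup_{\|y\|\le1}\mathbb E|y\cdot S|^2$. The moment form of Talagrand's inequality [11, Proposition 3.1] gives

$$\|S\|_p\lesssim\|S\|_2+\sqrt p\,\sigma+p\beta.\tag{7}$$

For a centered Gaussian vector, (7) holds with $\beta=0$. We also need a variant for unbounded summands, of the type studied in [1].

**Lemma 7.** *Let $\Psi$ be a vector-valued function on $\mathbb T^d$ with $\|\Psi\|\le\beta K$, where $K\ge0$ and $n\int(e^K-1)\le A$ for some $A\ge e$. Then*

$$\Big\|\sum_i\Big(\Psi(X_i)-\int\Psi\Big)\Big\|_p\lesssim\Big(n\int\|\Psi\|^2\Big)^{1/2}+\sup_{\|y\|\le1}\Big(pn\int|y\cdot\Psi|^2\Big)^{1/2}+p\beta\log A.$$

*Proof.* Apply (7) to $\Psi1_{K\le2\log A}$. Let $K'=K1_{K>2\log A}$. We have $e^{K'/2}-1\le(e^K-1)/A$, so $\mathbb E\exp(\frac12\sum_iK'(X_i))\le e$. The remaining part therefore has $L^p$ norm $\lesssim p\beta$. □

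For $q\in\{d-1,d\}$, an integer $0\le m\lesssim J$ and $x\in\mathbb T^q$, define

$$K_{q,m}(x)=\sum_{s_1+\dots+s_q=m}\ \prod_{j=1}^q\psi(2^{s_j}|x_j|),$$

where the $s_j$ are nonnegative integers.

**Lemma 8.** *There is $c=c_d>0$ such that, for $1\le r\le4$,*

$$\int K_{q,m}^r\lesssim2^{-m}J^{q-1},\qquad\int\big(e^{cK_{q,m}/J^{q-2}}-1\big)\lesssim2^{-m}J^{q-1}.$$

*Proof.* Let $v=2^m\prod_j|x_j|$ and $y_j=s_j+\log_2|x_j|$, so that $\sum_jy_j=\log_2v$. The term of index $s$ equals $4^{-\sum_jy_j^+}$.

Suppose that $i\le\sum_jy_j^+<i+1$ for an integer $i\ge0$. Then $i>\log_2v-1$, and each $y_j$ lies in $[\log_2v-i-1,\,i+1]$. Each $s_j$ thus takes $\lesssim\min(J,\,1+i+|\log v|)$ values. Summing over $i$ gives

$$K_{q,m}\lesssim\psi(v)\,(1+|\log v|)\,\min(J,1+|\log v|)^{q-2}.$$

For small $c$, both integrands are therefore $\lesssim\min(v^{-1/2},v^{-3/2})$. For $i\in\mathbb Z$, the set $\{v\le2^i\}$ has measure $\lesssim2^{i-m}(J+|i|)^{q-1}$. Summing over the sets $\{v\sim2^i\}$ concludes the proof. □

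### 6.2 Proof of Lemma 3

We use Smolyak's construction. Let $\eta$ be smooth, even and nonincreasing on $\mathbb R_+$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $V_s$ be the Fourier multiplier $\eta(k/2^s)$ on $\mathbb T$, and put $V_{-1}=0$ and $\Delta_s=V_s-V_{s-1}$. With $N=2^m$, set

$$g_z=\sum_{s_1+\dots+s_d\le m}(\Delta_{s_1}\otimes\dots\otimes\Delta_{s_d})f_z.$$

Its spectrum lies in $Q\cup\{0\}$, and $|\hat g_z(k)|\le|\hat f_z(k)|\le1/\omega_k$. By telescoping,

$$\varepsilon_z=\sum_{j=1}^d\ \sum_{s_1+\dots+s_{j-1}\le m}\big(\Delta_{s_1}\otimes\dots\otimes\Delta_{s_{j-1}}\otimes(I-V_{m-s_1-\dots-s_{j-1}})\otimes I\otimes\dots\otimes I\big)f_z.$$

The kernel of $V_s$ has integral one and decays rapidly at scale $2^{-s}$. Hence $(I-V_s)1_{[0,a]}$ and $\Delta_s1_{[0,a]}$ are bounded in absolute value by $C(\psi(2^s|x|)+\psi(2^s|x-a|))$. The same bound with $s=0$ holds for $1_{[0,a]}$. It follows that

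$$|\varepsilon_z(x)|\lesssim\sum_{a\in\prod_j\{0,z_j\}}K_{d,m}(x-a).$$

Lemma 8 gives $n\|\varepsilon_z\|_{L^2}^2\lesssim J^{2d-3}$, which also settles the case $p=2$. By Lemma 8 and convexity, Lemma 7 applies with $\beta\asymp J^{d-2}$ and $A\asymp J^{2d-3}$. The resulting bound is $\sqrt pJ^{d-3/2}+pJ^{d-2}\log J$, which suffices since $p\lesssim J$. □

### 6.3 Proof of Proposition 2

Put $R=t^{-1/2}$ and $\Xi=(N/R)^{1/3}$, so that

$$\mu_k=e^{-r_k^2/R^2},\qquad n\asymp R\,\Xi^3J^{d-2}.$$

Below, $\xi$ and $\zeta$ are dyadic numbers at most $N^{1/4}$. We write $w=\sum_\xi w^\xi$, where $w^\xi$ collects the terms of (5) with $\xi_k\sim\xi$. Let

$$\delta_\xi=\min(1,\Xi^3/\xi^3),\qquad\rho_\xi=\min(R/\xi,\,N/\xi^4)=\delta_\xi R/\xi.$$

**Step 1: a majorant.** Let $P_\rho(x)=\sum_{j\in\mathbb Z}e^{-|j|/\rho}e^{2\pi ijx}$, with the term $j=0$ omitted if $\rho<1$. For all $\rho>0$ we have $|P_\rho(x)|\lesssim\rho\,\psi(\rho|x|)$. With $m=4\log_2\xi+d+3$, define

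$$A_\xi(x)=\xi^{-2}\sum_{i=1}^dP_{\rho_\xi}(x_i)\sum_{\sum_{j\ne i}s_j=m}\ \prod_{j\ne i}P_{2^{s_j}}(x_j).$$

This function is real and even, and its Fourier coefficients are nonnegative and summable.

Let $k\in Q$ with $\xi_k\sim\xi$, and choose $i$ with $|k_i|=|k|$. Since $r_k\ge|k|\xi$ and $|k|\le N/\xi^4$, we have $\mu_k\lesssim e^{-|k|/\rho_\xi}$. Moreover, some $s$ in the sum satisfies $[k_j]\le2^{s_j}$ for all $j\ne i$. Hence

$$\mu_k\xi_k^{-2}\lesssim\hat A_\xi(k).\tag{8}$$

We also have $|A_\xi|\lesssim\delta_\xi R\xi\,K_\xi$, where

$$K_\xi(x)=\sum_i\psi(\rho_\xi|x_i|)\,K_{d-1,m}\big((x_j)_{j\ne i}\big).$$

Evaluating at $x=0$ gives

$$\sum_{k\in Q,\ \xi_k\sim\xi}\mu_k\xi_k^{-2}\lesssim R\xi J^{d-2}.\tag{9}$$

Lemma 8 gives, for $2\le r\le4$,

$$\|A_\xi\|_{L^r}\lesssim\delta_\xi^{1/2}\,R\xi\,\Big(\frac{J^{d-2}}{R\xi^3}\Big)^{1/r}.\tag{10}$$

**Step 2: the terms with $\xi\ge\Xi/p^2$.** For these terms we discard the conditional expectation, by Jensen's inequality.

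All joint moments of the $Y^u$ are nonnegative, and $\overline{Y^u}=Y^{-u}$. Since $p$ is even, $\|w^\xi\|_p$ does not decrease when the $c_{kl}$ are replaced by upper bounds on their moduli. Put $b_l=\mu_l\xi_l^{-1}1_{\xi_l<2\xi}$ for $l\in Q$. By (5) and (8),

$$\|w^\xi\|_p\lesssim\Big\|\sum_i\Big(\Psi(X_i)-\int\Psi\Big)\Big\|_p,\qquad\Psi=n^{-1/2}A_\xi\cdot(b_le_l)_{l\in Q}.$$

We estimate the three quantities in Lemma 7. By (9), $\|b\|^2\lesssim R\xi J^{d-2}$. Thus (10) gives

$$n\int\|\Psi\|^2=\|A_\xi\|_{L^2}^2\|b\|^2\lesssim\delta_\xi R^2J^{2d-4}.\tag{11}$$

Next let $\|y\|\le1$. We have $2|y_ly_{l'}|b_lb_{l'}\le|y_l|^2b_{l'}^2+|y_{l'}|^2b_l^2$, and $b_l^2\lesssim\sum_{\zeta\le\xi}\hat A_\zeta(l)$ by (8). Therefore

$$n\int|y\cdot\Psi|^2\le\sup_l\sum_{l'}b_{l'}^2\,\widehat{A_\xi^2}(l-l')\lesssim\sum_{\zeta\le\xi}\|A_\xi^2A_\zeta\|_{L^1}\le\sum_{\zeta\le\xi}\|A_\xi\|_{L^{8/3}}^2\|A_\zeta\|_{L^4}.$$

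By (10), the term of index $\zeta$ is $\lesssim\delta_\xi R^2J^{d-2}(\zeta/\xi)^{1/4}$. The sum is thus $\lesssim\delta_\xi R^2J^{d-2}$.

Finally, $\|\Psi\|\lesssim R\min(\xi/\Xi,\Xi/\xi)^{3/2}K_\xi$. By Lemma 8 and convexity,

$$n\int\big(e^{cK_\xi/J^{d-3}}-1\big)\lesssim\frac{nJ^{d-2}}{\rho_\xi\,\xi^4}\asymp J^{2d-4}\max(1,\Xi^3/\xi^3)\le J^{2d-4}p^6.$$

Lemma 7 now yields

$$\|w^\xi\|_p\lesssim R\,\delta_\xi^{1/2}\big(J^{d-2}+\sqrt p\,J^{(d-2)/2}\big)+R\min\Big(\frac\xi\Xi,\frac\Xi\xi\Big)^{3/2}pJ^{d-3}\log J.$$

We have $\sum_{\xi\ge\Xi/p^2}\delta_\xi^{1/2}\lesssim\log p$, as well as $p\lesssim J$ and $d\ge3$. Using only (11) when $p=2$, we conclude that

$$\sum_{\xi\ge\Xi/p^2}\|w^\xi\|_p\lesssim\ell_p\,RJ^{d-2}.\tag{12}$$

**Step 3: a second integration by parts.** From now on we keep only the terms with $\xi_k\sim\xi$ for some $\xi<\Xi/p^2$, and set the other $c_{kl}$ to zero. We write $u=k+l$ and $h_0=R/\Xi$.

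Let $\pi_j=(e^{2r_j^2/R^2}-1)^{-1/2}$ for $j\in Q$, and $\pi_j=0$ otherwise. Apply (4) conditionally on $Z$ to a test function of $Y_t$, and then integrate by parts in $Z$. This gives

$$\mathbb E[Y^u\mid Y_t]=\mathbb E\Big[\pi_uZ^u-\frac1{\sqrt n}\sum_{j\in Q}\pi_j\frac{u\cdot j}{u\cdot u}\,Y^{u+j}Z^{-j}\ \Big|\ Y_t\Big].$$

We use this identity on the set $\mathcal U=\{u:|u|\ge h_0,\ r_u\ge R\}$. The remaining part of $w$ then has the same conditional expectation as $w^{(1)}+w^{(2)}+w^{(3)}-w^{(4)}$, where

$$w^{(1)}_l=\sum_{k:\,|u|<h_0}c_{kl}Y^u,\qquad w^{(2)}_l=\sum_{k:\,|u|\ge h_0,\ r_u<R}c_{kl}Y^u,$$

$$w^{(3)}_l=\sum_{k:\,u\in\mathcal U}c_{kl}\pi_uZ^u,\qquad w^{(4)}_l=\sum_{j\in Q}\Gamma_{lj}Z^{-j},\qquad\Gamma_{lj}=\frac{\pi_j}{\sqrt n}\sum_{k:\,u\in\mathcal U}c_{kl}\frac{u\cdot j}{u\cdot u}Y^{u+j}.$$

We claim that the following bounds hold, where $a$ and $b$ are dyadic:

$$\frac1n\sum_j\pi_j^2|j|^2\lesssim h_0^2;\tag{13}$$

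$$\sum_{k,l}|c_{kl}|^2\min\big(1,h_0^2/|u|^2\big)\lesssim p^{-2}R^2J^{2d-4};\tag{14}$$

$$\frac1n\sum_l\Big(\sum_k|c_{kl}|\Big)^2\lesssim p^{-6}R^2J^{2d-4};\tag{15}$$

$$\sum_{k,l:\ \xi_l\sim a,\ \xi_u\sim b}|c_{kl}|^2e^{-r_u^2/R^2}\lesssim R^2J^{d-2}\min(a/b,\,b/a)^{1/10}.\tag{16}$$

**Step 4: proof of the four bounds.** For every $l\in\mathbb Z^d$ and $h>0$,

$$\#\{k\ne0:\ 0<|k+l|\le h,\ \xi_k\sim\xi\}\lesssim h\,\xi^4J^{d-2}.\tag{17}$$

Indeed, the set is empty if $h<1$. Otherwise there are $\lesssim h$ choices for the index and value of a largest coordinate of $k$. The other $d-1$ coordinates satisfy $\prod[k_j]<16\xi^4$, which leaves $\lesssim\xi^4J^{d-2}$ choices.

For (13), take $j\in Q$ with $|j|\sim h$ and $\xi_j\sim\xi$. Then $h\le N/\xi^4$ and $\pi_j^2\lesssim\min((R/h\xi)^2,(R/h\xi)^4)$. Summing over dyadic $h$ with (17), the left side of (13) is

$$\lesssim\frac{J^{d-2}}n\sum_\xi R^2\xi^2\rho_\xi\asymp\frac{R^2}{\Xi^3}\sum_\xi\xi\,\delta_\xi\lesssim h_0^2.$$

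For (14), fix $l$ and $\xi$. By (17), the sum of $\xi_k^{-4}\min(1,h_0^2/|u|^2)$ over $\xi_k\sim\xi$, $u\neq0$, is $\lesssim h_0J^{d-2}$. Summing over $l$ with (9) gives $h_0R\xi J^{2d-4}$. The sum over $\xi<\Xi/p^2$ then gives (14).

By (9), the left side of (15) is $\lesssim n^{-1}(R\,\Xi\,p^{-2}J^{d-2})^3$, which proves (15).

For (16), let $\epsilon=\pm1/10$ and $\gamma=1/5-\epsilon/4$, so that $1/6<\gamma<4/5$. Fix $k$ and an index $i$ with $|k_i|=|k|$. We have

$$\mu_l^2\xi_l^{-5/2}\lesssim(R/r_l)^{5/6}\xi_l^{-5/2}=R^{5/6}\omega_l^{-5/6}.$$

Since $|u|\ge[u_i]$ for $u\neq0$, we also have

$$\xi_u^\epsilon\,e^{-r_u^2/R^2}\lesssim\xi_u^\epsilon(R/r_u)^{4/5}=R^{4/5}|u|^{\gamma-4/5}\omega_u^{-\gamma}\le R^{4/5}[u_i]^{-4/5}\prod_{j\ne i}[u_j]^{-\gamma}.$$

The sum over $l\in\mathbb Z^d$ of the product of these two bounds factorizes. In each coordinate we use

$$\sum_{y\in\mathbb Z}[y]^{-\alpha}[x+y]^{-\alpha'}\lesssim[x]^{1-\alpha-\alpha'}\qquad(0<\alpha,\alpha'<1<\alpha+\alpha').$$

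This gives

$$\sum_{l:\,u\ne0}\mu_l^2\xi_l^{-5/2}\,\xi_u^\epsilon\,e^{-r_u^2/R^2}\lesssim R^{49/30}\,|k|^{-19/30}\,\xi_k^{\epsilon-2/15}.$$

By (17),

$$\sum_{\xi_k\sim\xi}\mu_k^2\xi_k^{-4}|k|^{-19/30}\lesssim J^{d-2}(R/\xi)^{11/30}.$$

Hence the terms of (16) with $\xi_k\sim\xi$ contribute $\lesssim a^{1/2}b^{-\epsilon}R^2J^{d-2}\xi^{\epsilon-1/2}$. Only $\xi\ge a$ occurs, so the total is $\lesssim R^2J^{d-2}(a/b)^\epsilon$. Choosing the sign of $\epsilon$ proves (16).

**Step 5: conclusion.** Each of $w^{(1)}$, $w^{(2)}$ and $\Gamma$ (with the Hilbert–Schmidt norm) is a sum of $n$ independent centered vectors. By (15), together with (13) for $\Gamma$, the summands have norm $\lesssim p^{-3}RJ^{d-2}$.

By orthonormality, (13) and (14), both $\|w^{(1)}\|_2$ and $\|\Gamma\|_2$ are $\lesssim p^{-1}RJ^{d-2}$. Inequality (7), with $\sigma\le\|S\|_2$, gives

$$\|w^{(1)}\|_p+\|\Gamma\|_p\lesssim p^{-1/2}RJ^{d-2}.$$

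Given the sample, $w^{(4)}$ is Gaussian with second moment $\|\Gamma\|^2$. Therefore $\|w^{(4)}\|_p\lesssim\sqrt p\,\|\Gamma\|_p\lesssim RJ^{d-2}$.

The vectors $w^{(2)}$ and $w^{(3)}$ are the images of the orthonormal families $(Y^u)$ and $(Z^u)$ under matrices whose $(l,u)$ entries have squared modulus $\lesssim|c_{u-l,l}|^2e^{-r_u^2/R^2}$. Split these matrices into the blocks $\{\xi_l\sim a,\ \xi_u\sim b\}$.

Since $a$ takes $\lesssim J$ values, (16) shows that their squared Hilbert–Schmidt norms are $\lesssim R^2J^{d-1}$. Schur's test, applied to the array of block norms, shows that their squared operator norms are $\lesssim R^2J^{d-2}$. By (7) and its Gaussian version,

$$\|w^{(2)}\|_p+\|w^{(3)}\|_p\lesssim RJ^{(d-1)/2}+\sqrt p\,RJ^{(d-2)/2}+p^{-2}RJ^{d-2}\lesssim RJ^{d-2},$$

where we used $d\ge3$ again. Combined with (12) and Jensen's inequality, this proves the proposition. □

### 6.4 Proof of Proposition 5

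We use functions introduced by Talagrand [19]. Let $T$ equal $1,-1,-1,1$ on the four successive quarters of $[0,1]$, and $0$ elsewhere. Its primitive $\Phi$ is supported in $[0,1]$ and has integral zero.

For each dyadic box $I$ of volume $2^{-m}$, let $T_I$ and $\Phi_I$ be the tensor products of $T$ and of $\Phi$, transported affinely to $I$. The functions $2^{m/2}T_I$ are orthonormal and centered. Hence

$$B=2^{-m/2}S_g+B',\qquad S_g=\sum_Ig_I\Phi_I,$$

where $g$ is a standard Gaussian vector independent of $B'$. We condition on $B'$ and absorb it in $f$. It then suffices to bound the probability of $\mathcal A=\{\|S_g-f\|_{L^r}\le\delta\}$, for $r\in\{2,\infty\}$ and fixed $f$.

Let $k(x,y)=\sum_I\Phi_I(x)\Phi_I(y)$. We have $\int k(x,x)\,dx\asymp m^{d-1}$ and $\iint k=0$.

Take independent uniform points $x,y$, and let $m+h$ be the total number of leading binary digits they share over the $d$ coordinates. If $h<0$, then $k(x,y)=0$. A value $h\ge0$ has probability $\lesssim2^{-m-h}(m+h)^{d-1}$. In that case, the number of boxes containing both points is $\lesssim\min((h+1)^{d-1},\,m^{d-2}(h+1))$. So, for $\beta^2=c_0m^{2-d}$ with $c_0$ small,

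$$\iint k^2e^{\beta^2|k|}\lesssim2^{-m}m^{d-1}.\tag{18}$$

Suppose that $\mathbb P(\mathcal A)\ge\exp(-\epsilon2^mm^{d-1})$. Talagrand's transport inequality [20] bounds the squared $W_2$ distance to the standard Gaussian law by twice the relative entropy. Applied to the law of $g$ conditioned on $\mathcal A$, it couples $g$ with a vector $g'$ such that

$$\|S_{g'}-f\|_{L^r}\le\delta,\qquad\mathbb E\|g-g'\|^2\le2\epsilon\,2^mm^{d-1}.$$

For $r=\infty$, let $\Theta(x)=\exp(\beta S_g(x)-\beta^2k(x,x)/2)$. Then $\mathbb E[\Theta(x)]=1$ and $\mathbb E[S_g(x)\Theta(x)]=\beta k(x,x)$. By (18),

$$\mathbb E\sum_I\Big(\int\Phi_I\Theta\Big)^2=\iint k\,(e^{\beta^2k}-1)\lesssim\beta^22^{-m}m^{d-1}.$$

The Cauchy–Schwarz inequality gives $\mathbb E\int S_{g'}\Theta\ge(c-C\sqrt\epsilon)\,\beta m^{d-1}$. On the other hand,

$$\mathbb E\int S_{g'}\Theta\le\delta+\int f\le2\delta,$$

because $\int S_{g'}=0$. For small $\epsilon$, this forces $\delta\gtrsim\beta m^{d-1}\asymp m^{d/2}$.

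For $r=2$, take $\Theta=S_g$ instead. Now $\mathbb E\sum_I(\int\Phi_I\Theta)^2=\iint k^2$, so (18) gives $\mathbb E\int S_{g'}\Theta\ge(c-C\sqrt\epsilon)m^{d-1}$. Since $\mathbb E\int f\Theta=0$, the left side is at most

$$\delta\,\big(\mathbb E\|S_g\|_{L^2}^2\big)^{1/2}\lesssim\delta\,m^{(d-1)/2}.$$

This forces $\delta\gtrsim m^{(d-1)/2}$. □
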